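# ON COMMUTING WEIGHTED CENTERS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sturm and Zhang proved that, under the primal-dual Slater condition, any $n$ positive numbers are the eigenvalues of $XZ$ for some feasible pair $(X,Z)$ of a semidefinite program of order $n$. Under the same condition, we prove that any $n$ nonnegative numbers are attained by a feasible pair that *commutes*. For distinct numbers there are always at least $n(n-1)/2+1$ such pairs, and for almost all data there are at least $n!$. The latter bound is best possible. Corresponding bounds are given for repeated eigenvalues. The existence statement extends to all strictly feasible monotone semidefinite linear complementarity problems if and only if at most one of the prescribed eigenvalues has odd multiplicity.

**Key words.** semidefinite programming, weighted center, commuting matrices, flag manifold, critical point theory.

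## 1. Introduction

Weighted centers are the targets of many primal-dual interior point methods. For a strictly feasible linear program, they are the feasible solutions of
$$x_iz_i=m_i\quad\text{for } i=1,2,\ldots,n,$$
where the $m_i$ are given positive numbers. In semidefinite programming the same equations hold on the central path and on the optimal set, because there the primal matrix $X$ and the dual matrix $Z$ have a common orthonormal basis of eigenvectors. For unequal weights, however, the equation $XZ=\operatorname{Diag}(m)$ is overdetermined.

Sturm and Zhang [18] therefore prescribe only the eigenvalues of $XZ$. Their main result, Theorem 4.1 of [18], says that under the primal-dual Slater condition every positive definite $W$ has a *$W$-center*, that is, a feasible pair for which $XZ$ has the eigenvalues of $W^2$. They point out two differences with linear programming: there can be a continuum of $W$-centers, and the two matrices of a $W$-center need not commute.

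The first difference has received much attention. Monteiro and Pang [15] obtain a unique center by prescribing $(XZ+ZX)/2$, and the resulting paths were recently analyzed in [14]. Further primal-dual maps were studied by Monteiro and Zanjácomo [16] and by Hauser [7]. Brinkhuis, Luo and Zhang [2] proposed a barrier based on the matrix logarithm. Closest to the present paper is the work of Chua [4, 5], whose centers are uniquely determined by their weights and fill the interior of the feasible set. None of these constructions makes $X$ and $Z$ commute in general.

We address the second difference. Assuming only the primal-dual Slater condition, we show that for any $m_1,\ldots,m_n\ge0$ there is a feasible pair of the form
$$X=Q\operatorname{Diag}(x)Q^{\mathrm T},\quad Z=Q\operatorname{Diag}(z)Q^{\mathrm T},\quad Q^{\mathrm T}Q=I,\quad x_iz_i=m_i\ \text{ for all } i. \tag{1}$$
We also count these pairs. Suppose that the $m_i$ take $r$ different values, with multiplicities $n_1,\ldots,n_r$. Then there are always at least $1+(r-1)(2n-r)/2$ pairs, and for almost all data there are at least $n!/(n_1!\cdots n_r!)$. The second number is the exact count if the weights are positive and the eigenvalues of the corresponding primal central matrix are sufficiently far apart.

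The key observation is that, in Chua's parametrization, the commutator of $X$ and $Z$ is the gradient of a function on a flag manifold. The general ideas behind this step are known. Commutation as an optimality condition on an orbit appears in Brockett [3] and in the commutation principle of Ramírez, Seeger and Sossa [17]. Counting intersections as critical points is the generating function method of symplectic topology, see e.g. [11]. To our knowledge, the existence and the number of feasible pairs (1) have not been established before.

Section 2 defines commuting centers and recalls Chua's construction. Section 3 contains the gradient formula and the tools for counting critical points. The existence and counting theorems are proved in Section 4, which also gives an iterative construction. In Section 5 we compare with other notions of center and treat monotone complementarity problems.

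**Notation.**

We write $\mathcal S$, $\mathcal S_+$ and $\mathcal S_{++}$ for the real symmetric, positive semidefinite and positive definite matrices of order $n$, and $\mathcal S^\perp$ for the skew symmetric ones. We use $X\bullet Y=\operatorname{tr}X^{\mathrm T}Y$, the associated norm $\|\cdot\|_F$, and $[X,Y]=XY-YX$. The eigenvalues of $X\in\mathcal S$ are $\lambda_1(X)\ge\cdots\ge\lambda_n(X)$. For $t>0$ we let
$$h(t):=t-1-\log t .$$
This function is convex and nonnegative, and it vanishes only at $t=1$.

## 2. The semidefinite programming problem and its centers

### 2.1. Problem statement

Let $\mathcal A$ be a linear subspace of $\mathcal S$, let $\mathcal A^\perp$ be its orthogonal complement in $\mathcal S$, and let $C_1,C_2\in\mathcal S$. The primal and dual problems are
$$\min\{C_2\bullet X\mid X-C_1\in\mathcal A,\ X\succeq0\},\qquad \min\{C_1\bullet Z\mid Z-C_2\in\mathcal A^\perp,\ Z\succeq0\}.$$
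The set of feasible pairs is $\mathcal F:=\mathcal M\cap(\mathcal S_+\times\mathcal S_+)$, where
$$\mathcal M:=(C_1,C_2)+\mathcal M_0,\qquad \mathcal M_0:=\mathcal A\times\mathcal A^\perp .$$
The following primal-dual Slater condition is in force throughout.

**Assumption 1.** *The set $\mathcal M$ contains a pair of positive definite matrices.*

More generally, we speak of a *monotone problem* if $\mathcal M_0$ is any subspace of $\mathcal S\times\mathcal S$ of dimension $n(n+1)/2$ with $D_X\bullet D_Z\ge0$ for all $(D_X,D_Z)\in\mathcal M_0$. These are the linear complementarity problems of Kojima, Shindoh and Hara [9]. The remainder of this subsection and Lemma 2.2 are valid for monotone problems, which will be needed in Section 5.

Fix a linear map $q$ from $\mathcal S\times\mathcal S$ onto $\mathcal S$ with kernel $\mathcal M_0$, and put $c:=q(C_1,C_2)$. Then $\mathcal M=q^{-1}(c)$. If $q(X,Z)=q(X',Z')$, then $(X-X')\bullet(Z-Z')\ge0$, that is,
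$$X\bullet Z'+X'\bullet Z\le X\bullet Z+X'\bullet Z'. \tag{2}$$
For semidefinite programs this is an equality. Taking $X'$ and $Z'$ positive definite, we see that a subset of $\mathcal F$ is bounded whenever $X\bullet Z$ is bounded on it.

### 2.2. Definition of commuting centers

Fix $W\in\mathcal S_+$. Let $m_1\ge\cdots\ge m_n$ be the eigenvalues of $W^2$. Their distinct values are denoted by $\omega_1>\cdots>\omega_r$, with multiplicities $n_1,\ldots,n_r$. We set
$$\ell(W):=\frac{(r-1)(2n-r)}2,\qquad \nu(W):=\frac{n!}{n_1!\cdots n_r!}.$$
The orbit
$$\mathcal O:=\{QW^2Q^{\mathrm T}\mid Q^{\mathrm T}Q=I\}$$
is a compact connected manifold of dimension $(n^2-\sum_jn_j^2)/2$. Its tangent space at $M$ is $\{[\Omega,M]\mid\Omega\in\mathcal S^\perp\}$.

A *commuting $W$-center* is a pair $(X,Z)\in\mathcal F$ with $XZ\in\mathcal O$. Two symmetric matrices commute exactly when their product is symmetric, so these are the feasible pairs of the form (1).

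For commuting $X,Z\in\mathcal S_+$, let
$$\mathcal T(X,Z):=\{(D_X,D_Z)\in\mathcal S\times\mathcal S\mid D_ZX+ZD_X=[\Omega,ZX]\text{ for some }\Omega\in\mathcal S^\perp\}.$$
We call a commuting center *regular* if
$$X+Z\succ0\quad\text{and}\quad\mathcal T(X,Z)\cap\mathcal M_0=\{0\}.$$
The first condition is automatic for $W\succ0$. The second says that the linearized equations of the center have only the trivial solution.

**Example 2.1.** *Let $\mathcal A=\{0\}$ and let $C_1$ be a positive diagonal matrix with distinct diagonal entries. Then $X=C_1$, and a matrix $Z$ that commutes with $X$ is diagonal. Hence there are exactly $\nu(W)$ commuting $W$-centers, one for each rearrangement of $(m_1,\ldots,m_n)$. They are regular, since $D_ZX$ is symmetric with zero diagonal only for $D_Z=0$.*

**Example 2.2.** *Let $n=2$, $C_1=C_2=I$, $W^2=\operatorname{Diag}(3,1)$, and let $\mathcal A$ be spanned by $\operatorname{Diag}(1,-1)$. Feasible pairs have the form*
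$$X=\begin{bmatrix}1+t&0\\0&1-t\end{bmatrix},\qquad Z=\begin{bmatrix}\alpha&\beta\\\beta&\alpha\end{bmatrix},$$
*and they commute if and only if $t\beta=0$. There are four commuting $W$-centers, namely $(t,\alpha,\beta)=(\pm\frac12,2,0)$ and $(0,2,\pm1)$, whereas $\nu(W)=2$.*

### 2.3. The centers of Chua

For $M\in\mathcal O$, let $E_j$ be the eigenspace of $\omega_j$, and put $V_0:=\{0\}$ and $V_j:=E_1\oplus\cdots\oplus E_j$. Define
$$\mathcal N(M):=\{R\in\Re^{n\times n}\mid RV_j\subseteq V_{j-1}\text{ for }j=1,\ldots,r\}.$$
These matrices are strictly block upper triangular with respect to $E_1,\ldots,E_r$. Hence, for $R\in\mathcal N(M)$,
$$\|R-R^{\mathrm T}\|_F=\sqrt2\,\|R\|_F, \tag{3}$$
and $M+R$ has the eigenvalues $m_1,\ldots,m_n$. Moreover, $M+R$ determines $M$, because $V_j$ is the sum of the generalized eigenspaces of $M+R$ for $\omega_1,\ldots,\omega_j$.

In the rest of this subsection we assume $W\succ0$. Put $\gamma_j:=\omega_j-\omega_{j+1}>0$, where $\omega_{r+1}:=0$, and let the columns of $Q_j$ be an orthonormal basis of $V_j$. Following Chua [4, 5], we consider on $\mathcal S_{++}$ the barrier
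$$f_M(X):=-\sum_{j=1}^r\gamma_j\log\det(Q_j^{\mathrm T}XQ_j)$$
and its negative gradient
$$G_M(X):=\sum_{j=1}^r\gamma_jQ_j(Q_j^{\mathrm T}XQ_j)^{-1}Q_j^{\mathrm T}.$$
Both are independent of the chosen bases and smooth on $\mathcal O\times\mathcal S_{++}$. Every term of $f_M$ is convex, and the last term is $-m_n\log\det X$. Thus $f_M$ has a positive definite Hessian. Also, $G_M(X)\succeq m_nX^{-1}$.

For semidefinite programs, the next two lemmas are essentially due to Chua. We include proofs that also cover monotone problems.

**Lemma 2.1.** *Let $W\succ0$, $M\in\mathcal O$ and $X\succ0$. Then $G_M(X)X-M\in\mathcal N(M)$. If $X$ commutes with $M$, then $G_M(X)=MX^{-1}$.*

**Proof:** The matrix $\Pi_j:=Q_j(Q_j^{\mathrm T}XQ_j)^{-1}Q_j^{\mathrm T}X$ is a projection with range $V_j$. So $\Pi_j-Q_jQ_j^{\mathrm T}$ vanishes on $V_j$ and maps into $V_j$, and it therefore lies in $\mathcal N(M)$. The first claim follows from
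$$G_M(X)X-M=\sum_j\gamma_j(\Pi_j-Q_jQ_j^{\mathrm T}).$$
If $X$ commutes with $M$, then $X$ leaves $V_j$ and $V_j^\perp$ invariant, and $\Pi_j=Q_jQ_j^{\mathrm T}$. □

**Lemma 2.2.** *Consider a monotone problem satisfying Assumption 1, and let $W\succ0$. For each $M\in\mathcal O$ there is exactly one pair $(X(M),Z(M))\in\mathcal F$ with $X(M)\succ0$ and $Z(M)=G_M(X(M))$. It depends smoothly on $M$ and on $(C_1,C_2)$.*

**Proof:** The set $\mathcal D:=q(\mathcal S_{++}\times\mathcal S_{++})$ is open and convex, and it contains $c$. Define $g:\mathcal S_{++}\to\mathcal D$ by $g(X):=q(X,G_M(X))$. The derivative of $G_M$ is negative definite, while $D_X\bullet D_Z\ge0$ on the kernel of $q$. Hence $g$ is injective and has a nonsingular derivative. In particular, its image is open.

Suppose that $g(X_k)\to q(X',Z')$ with $X',Z'\succ0$. Using a linear right inverse of $q$, choose $(X_k',Z_k')\to(X',Z')$ with $q(X_k',Z_k')=g(X_k)$. Lemma 2.1 gives $X_k\bullet G_M(X_k)=\operatorname{tr}M$. By (2), the sequences $X_k$ and $G_M(X_k)\succeq m_nX_k^{-1}$ are then bounded. So a subsequence of $X_k$ converges in $\mathcal S_{++}$, and the image of $g$ is closed in $\mathcal D$.

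It follows that $g$ is a diffeomorphism onto $\mathcal D$, and $X(M)=g^{-1}(c)$. Smooth dependence follows from the implicit function theorem. □

For $M=\mu I$ we obtain the usual $\mu$-center, the unique feasible solution of $XZ=\mu I$. In general we write
$$R(M):=Z(M)X(M)-M\in\mathcal N(M). \tag{4}$$
If $R(M)=0$, then $(X(M),Z(M))$ is a commuting $W$-center. Conversely, by Lemmas 2.1 and 2.2, a commuting $W$-center with product $M$ equals $(X(M),Z(M))$. For $W\succ0$, the commuting $W$-centers therefore correspond one-to-one to the zeros of $R$ on $\mathcal O$.

## 3. Critical points on the orbit of the weight

Each tangent vector of $\mathcal O$ at $M$ equals $[\Omega,M]$ for exactly one $\Omega\in\mathcal S^\perp$ whose diagonal blocks with respect to $E_1,\ldots,E_r$ vanish. We give this vector the length $\|\Omega\|_F$. Gradients and distances on $\mathcal O$ refer to this Riemannian metric.

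For a semidefinite program and $W\succ0$, define
$$\varphi(M):=C_2\bullet X(M)+f_M(X(M)),\qquad M\in\mathcal O .$$

**Lemma 3.1.** *For $W\succ0$ we have*
$$\operatorname{grad}\varphi(M)=[R(M)-R(M)^{\mathrm T},M],\qquad \|\operatorname{grad}\varphi(M)\|=\sqrt2\,\|R(M)\|_F .$$
*In particular, the commuting $W$-centers correspond one-to-one to the critical points of $\varphi$.*

**Proof:** Let $\Omega\in\mathcal S^\perp$ and $M(t):=e^{t\Omega}Me^{-t\Omega}$. Write $(X,Z):=(X(M),Z(M))$, and let $\dot X$ be the derivative of $X(M(t))$ at $t=0$. Since $f_{M(t)}(Y)=f_M(e^{-t\Omega}Ye^{t\Omega})$ and $\nabla f_M(X)=-Z$, we have
$$\frac{\mathrm d}{\mathrm dt}\varphi(M(t))\Big|_{t=0}=(C_2-Z)\bullet\dot X-Z\bullet(X\Omega-\Omega X).$$
The first term vanishes, because $\dot X\in\mathcal A$ and $C_2-Z\in\mathcal A^\perp$. What remains equals
$$\Omega\bullet(ZX-XZ)=\Omega\bullet(R(M)-R(M)^{\mathrm T}).$$
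The matrix $R(M)-R(M)^{\mathrm T}$ is skew symmetric with zero diagonal blocks. This identifies the gradient, and (3) gives its length. □

Minimizing $\varphi$ already yields one commuting center for each $W\succ0$. To find more, we use the following classical facts about a smooth function $\psi$ on the closed connected manifold $\mathcal O$.

* If all critical points of $\psi$ are nondegenerate, then their number is at least the sum of the mod 2 Betti numbers of $\mathcal O$, see [12]. Our $\mathcal O$ is the real flag manifold $O(n)/(O(n_1)\times\cdots\times O(n_r))$, for which this sum is $\nu(W)$, see [1].
* For closed $B\subseteq\mathcal O$, let $\operatorname{cat}B$ be the least number of closed sets, each contractible within $\mathcal O$, that cover $B$. This number is monotone and subadditive, and it does not decrease when $B$ is deformed. The Lusternik–Schnirelmann values
$$c_i:=\inf\{t\mid\operatorname{cat}\{\psi\le t\}\ge i\},\qquad i=1,\ldots,\operatorname{cat}\mathcal O, \tag{5}$$
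are critical values of $\psi$. If some product of $l$ mod 2 cohomology classes of positive degree is nonzero, then $\operatorname{cat}\mathcal O\ge l+1$. See [6].

The next estimate is a standard computation with Stiefel–Whitney classes [13]. A detailed study of such products on flag manifolds can be found in [10].

**Lemma 3.2.** *We have $\operatorname{cat}\mathcal O\ge\ell(W)+1$.*

**Proof:** Regard $E_1,\ldots,E_r$ as vector bundles over $\mathcal O$. We show by induction on $n$ that some product of $(r-1)(2n-r)/2$ of their Stiefel–Whitney classes, all of positive degree, is nonzero on the mod 2 fundamental class. If $r=1$, then $\mathcal O$ is a point and the empty product will do.

Let $r\ge2$, choose $j$ with $n_j$ maximal, and let $e$ be the last unit vector. Projecting $e$ orthogonally onto $E_j^\perp=\bigoplus_{i\ne j}E_i$ defines a section of that bundle. Its zero set $\mathcal O'=\{M\mid e\in E_j\}$ is the flag manifold of order $n-1$ in which $n_j$ is lowered by one. At a zero, take $u\in E_j^\perp$ and $\Omega=ue^{\mathrm T}-eu^{\mathrm T}$. The derivative of the section along $[\Omega,M]$ is $-u$, so the section is transversal to the zero section. Consequently, $\mathcal O'$ is Poincaré dual to the top class of $E_j^\perp$, which is the product of the $r-1$ top classes of the $E_i$ with $i\ne j$.

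The classes of the $E_i$ restrict to the corresponding classes on $\mathcal O'$, since the bundles differ at most by a trivial summand. So the product given by the induction hypothesis extends to $\mathcal O$. After multiplication by the $r-1$ classes above, it is nonzero on the fundamental class of $\mathcal O$. If $r<n$, the number of factors is
$$\frac{(r-1)(2n-2-r)}2+(r-1)=\frac{(r-1)(2n-r)}2 .$$
If $r=n$, it is $(n-1)(n-2)/2+(n-1)=n(n-1)/2$, as required. □

Singular weights will be approximated by positive definite ones. The following lemma ensures that enough critical points stay apart in the limit.

**Lemma 3.3.** *Let $\psi_1,\psi_2,\ldots$ be smooth functions on $\mathcal O$ whose gradients have length at most $\theta$, where $\theta>0$. Let $K$ be the set of points $M$ such that, along some subsequence, there are $M_k\to M$ with $\|\operatorname{grad}\psi_k(M_k)\|\to0$. Then $K$ has at least $\operatorname{cat}\mathcal O$ elements.*

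**Proof:** Each $\psi_k$ has a critical point, so $K$ is nonempty. We may assume that $K$ is finite and that $\mathcal O$ is not a point. Let $B(\rho)$ be the open $\rho$-neighborhood of $K$. Choose $\rho>0$ so small that the closure of $B(2\rho)$ is a disjoint union of closed balls, and hence contractible within $\mathcal O$. By compactness and the definition of $K$, there is $\eta>0$ such that $\|\operatorname{grad}\psi_k\|\ge\eta$ outside $B(\rho)$ for all large $k$. Put $\delta:=\eta^2\rho/(2\theta)$.

Fix a large $k$, and let $c_i$ be the values (5) of $\psi_k$. Follow the negative gradient flow for a time $\rho/\theta$. A point starting outside $B(2\rho)$ stays outside $B(\rho)$, so its function value drops by at least $2\delta$. Thus $\{\psi_k\le c_i+\delta\}\setminus B(2\rho)$ is deformed into $\{\psi_k\le c_i-\delta\}$, which has category at most $i-1$. Hence $\operatorname{cat}\{\psi_k\le c_i+\delta\}\le i$, and so $c_{i+1}\ge c_i+\delta$ for $i<\operatorname{cat}\mathcal O$.

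It follows that $\psi_k$ has $\operatorname{cat}\mathcal O$ critical points with mutual distances at least $\delta/\theta$. This bound does not depend on $k$. Along a subsequence, these points converge to distinct elements of $K$. □

Finally, we need coordinates for commuting pairs. The set
$$\mathcal E:=\{(M,U)\in\mathcal O\times\mathcal S\mid MU=UM\}$$
is a vector bundle over $\mathcal O$ with fibers of dimension $\sum_jn_j(n_j+1)/2$. So $\dim\mathcal E=n(n+1)/2$. For $\epsilon\ge0$ let
$$P_\epsilon(M,U):=\Big(\frac{S+U}2,\frac{S-U}2\Big),\qquad S:=(U^2+4M+4\epsilon I)^{1/2}.$$
This is continuous in $(\epsilon,M,U)$, and smooth wherever $S\succ0$.

**Lemma 3.4.** *Let $W\succeq0$ and $\epsilon\ge0$. The map $P_\epsilon$ is a bijection from $\mathcal E$ onto $\{(X,Z)\in\mathcal S_+\times\mathcal S_+\mid ZX\in\mathcal O+\epsilon I\}$. Wherever $X+Z\succ0$, its derivative is injective with range $\mathcal T(X,Z)$. In particular, $\dim\mathcal T(X,Z)=n(n+1)/2$ at these points.*

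**Proof:** The matrices $S$, $U$ and $M$ commute, $S\succeq\pm U$, and $(S^2-U^2)/4=M+\epsilon I$. The inverse of $P_\epsilon$ is $(X,Z)\mapsto(ZX-\epsilon I,X-Z)$. As the inverse is polynomial, the derivative of $P_\epsilon$ is injective. Differentiating $ZX=M+\epsilon I$ shows that its range lies in $\mathcal T(X,Z)$.

It remains to show that $\dim\mathcal T(X,Z)\le n(n+1)/2$. Use an orthonormal basis in which $X=\operatorname{Diag}(x)$ and $Z=\operatorname{Diag}(z)$. For $(D_X,D_Z)\in\mathcal T(X,Z)$, the matrix $D_ZX+ZD_X$ is symmetric, and its $(i,j)$ entry vanishes if $x_iz_i=x_jz_j$. Write $\xi:=(D_X)_{ij}$ and $\zeta:=(D_Z)_{ij}$. If $x_iz_i\ne x_jz_j$, symmetry gives the nontrivial equation
$$(x_j-x_i)\zeta+(z_i-z_j)\xi=0 .$$
Otherwise $x_j\zeta+z_i\xi=0$ and $x_i\zeta+z_j\xi=0$, and at least one of these equations is nontrivial because $x_i+z_i>0$. So each position $i\le j$ contributes at most one dimension. □

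## 4. Commuting weighted centers

We first show that any two programs of the same order have feasible pairs with the same product and with prescribed eigenvalues.

**Theorem 4.1.** *Let $\mathcal F$ and $\mathcal F'$ be the feasible sets of two semidefinite programs of order $n$ that satisfy Assumption 1, and let $W\succeq0$. There are at least $\ell(W)+1$ different matrices $Y$ with eigenvalues $m_1,\ldots,m_n$ such that*
$$Y=XZ=X'Z'\quad\text{for some }(X,Z)\in\mathcal F\text{ and }(X',Z')\in\mathcal F'.$$

**Proof:** Primes refer to the second program. For $k=1,2,\ldots$, the orbit $\mathcal O+I/k$ consists of positive definite matrices. Translation by $I/k$ preserves the metric and the spaces $\mathcal N(M)$. On $\mathcal O$, define
$$\psi_k(M):=\varphi(M+I/k)-\varphi'(M+I/k).$$
Lemma 3.1 and (3) give
$$\|\operatorname{grad}\psi_k(M)\|=\sqrt2\,\|R(M+I/k)-R'(M+I/k)\|_F. \tag{6}$$
The pairs that Lemma 2.2 assigns to $M+I/k$ have duality gap $\operatorname{tr}W^2+n/k$. By (2) they are bounded uniformly in $M$ and $k$, and hence so is (6). By Lemmas 3.2 and 3.3, the set $K$ of Lemma 3.3 has at least $\ell(W)+1$ elements.

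Let $M\in K$, with a corresponding sequence $M_k\to M$. Along a further subsequence, the pairs assigned to $M_k+I/k$ converge to some $(X,Z)\in\mathcal F$ and $(X',Z')\in\mathcal F'$. The eigenspaces vary continuously on $\mathcal O$, so (4) and (6) yield
$$ZX-M=Z'X'-M\in\mathcal N(M).$$
As noted in Section 2.3, the matrix $ZX$ then has the eigenvalues $m_1,\ldots,m_n$ and determines $M$. Different elements of $K$ thus give different matrices $Y=(ZX)^{\mathrm T}$. □

We can now prove the main result.

**Theorem 4.2.** *Consider a semidefinite program satisfying Assumption 1, and let $W\succeq0$.*

*(i) There are at least $\ell(W)+1$ commuting $W$-centers.*

*(ii) If all commuting $W$-centers are regular, then their number is finite and at least $\nu(W)$.*

*(iii) For fixed $\mathcal A$ and $W$, the hypothesis of (ii) holds for all data $(C_1,C_2)$ outside a set of Lebesgue measure zero.*

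**Proof:** (i) Apply Theorem 4.1 with $\mathcal A'=\{0\}$ and $C_1'=C_2'=I$. Then $X'=I$, so $Y=Z'$ is symmetric and lies in $\mathcal O$.

(ii) Let $\pi_\epsilon:=q\circ P_\epsilon$, which maps $\mathcal E$ into the space $\mathcal S$ of the same dimension. By Lemma 3.4, the solutions of $\pi_\epsilon(M,U)=c$ correspond to the commuting centers for the weight $(W^2+\epsilon I)^{1/2}$. Such a center is regular exactly when $X+Z\succ0$ and the derivative of $\pi_\epsilon$ is nonsingular.

By (2), the set of solutions $(\epsilon,M,U)$ with $0\le\epsilon\le1$ is compact. The solutions for $\epsilon=0$ are regular, hence isolated, hence finite in number. By compactness and the implicit function theorem, for small $\epsilon>0$ there are equally many solutions, all regular. Adding $\epsilon I$ to $W^2$ does not change the multiplicities, so we may assume $W\succ0$.

Let $M$ be a critical point of $\varphi$, and let $M(t)$ be a smooth curve in $\mathcal O$ with $M(0)=M$ whose velocity $\dot M$ lies in the kernel of the Hessian. Then $\|\operatorname{grad}\varphi(M(t))\|=o(t)$, and Lemma 3.1 gives $R(M(t))=o(t)$. Differentiating (4) at $t=0$, we obtain
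$$\dot ZX+Z\dot X=\dot M .$$
So $(\dot X,\dot Z)\in\mathcal T(X,Z)\cap\mathcal M_0$. Regularity gives $\dot X=\dot Z=0$, and hence $\dot M=0$. Thus all critical points of $\varphi$ are nondegenerate, and there are at least $\nu(W)$ of them.

(iii) Let $\mathcal E_0$ be the subset of $\mathcal E$ on which $\det(U^2+4M)=0$. It meets each fiber in a proper algebraic subset, because it does not contain $U=I$. So $\mathcal E_0$ is a semialgebraic set of dimension less than $n(n+1)/2$. The same is true of its image under the semialgebraic map $\pi_0$. On $\mathcal E\setminus\mathcal E_0$ the map $\pi_0$ is smooth, and by Sard's theorem its critical values form a null set. If $c$ avoids these two null sets, then all commuting $W$-centers are regular. Since $q$ is a linear surjection, the excluded pairs $(C_1,C_2)$ also form a null set. □

By Example 2.1, the bound in (ii) is attained for every $W\succeq0$. The bound in (i) is attained when $W$ has an eigenvalue of multiplicity at least $n-1$, for then $\ell(W)+1=\nu(W)$.

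We now give a condition under which each ordered weight vector has a unique center, as it has in linear programming. For $W\succ0$ put
$$\mu:=\frac1n\sum_im_i,\qquad \sigma:=\sum_ih(m_i/\mu),$$
and let $a\le1\le b$ be the endpoints of the interval $\{t>0\mid h(t)\le\sigma\}$. We denote the $\mu$-center by $(X_c,Z_c)$.

**Theorem 4.3.** *Consider a semidefinite program satisfying Assumption 1. Let $W\succ0$ and suppose that*
$$\lambda_i(X_c)>(b/a)^2\,\lambda_{i+1}(X_c)\quad\text{for }i=1,\ldots,n-1. \tag{7}$$
*Then for every rearrangement $v$ of $(m_1,\ldots,m_n)$ there is exactly one feasible pair of the form*
$$X=Q\operatorname{Diag}(x)Q^{\mathrm T},\quad Z=Q\operatorname{Diag}(z)Q^{\mathrm T},\quad x_1\ge\cdots\ge x_n,\quad x_iz_i=v_i\ \text{ for all } i, \tag{8}$$
*with $Q$ orthogonal. There are exactly $\nu(W)$ commuting $W$-centers, and all of them are regular.*

**Proof:** For $s\in[0,1]$ let $v_i(s):=(1-s)\mu+sv_i$. Then $\sum_iv_i(s)=n\mu$, and convexity gives $\sum_ih(v_i(s)/\mu)\le\sigma$. In particular, $a\le v_i(s)/\mu\le b$. Let $\Gamma$ be the set of triples $(s,X,Z)$ such that $(X,Z)\in\mathcal F$ satisfies (8) with $v(s)$ in place of $v$. This set is closed, and it is bounded by (2).

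For $(s,X,Z)\in\Gamma$ put $Y:=X_c^{-1/2}XX_c^{-1/2}$ and $Y':=X_c^{1/2}ZX_c^{1/2}/\mu$. Equality in (2) gives $\operatorname{tr}Y+\operatorname{tr}Y'=2n$. Also, $\det Y\det Y'=\prod_i(v_i(s)/\mu)$. Therefore
$$\sum_ih(\lambda_i(Y))+\sum_ih(\lambda_i(Y'))=\sum_ih(v_i(s)/\mu)\le\sigma,$$
so that $aX_c\preceq X\preceq bX_c$. Together with (7) this yields $x_i/x_{i+1}>b/a$. Since $z_i=v_i(s)/x_i$, we conclude that
$$x_1>\cdots>x_n>0,\qquad 0<z_1<\cdots<z_n. \tag{9}$$

For $X\succ0$ with distinct eigenvalues and corresponding unit eigenvectors $u_i$, define
$$H_s(X):=\sum_i\frac{v_i(s)}{\lambda_i(X)}\,u_iu_i^{\mathrm T}.$$
This is smooth in $(s,X)$, and by (9) the set $\Gamma$ is described by $Z=H_s(X)$ and $q(X,H_s(X))=c$. In the basis $u_1,\ldots,u_n$, the derivative of $H_s$ multiplies the $(i,i)$ entry by $-z_i/x_i$, and the $(i,j)$ entry by $(z_i-z_j)/(x_i-x_j)$ for $i\ne j$. By (9), it is negative definite on $\Gamma$. So its graph meets $\mathcal M_0$ only at the origin, and $X\mapsto q(X,H_s(X))$ has a nonsingular derivative on $\Gamma$.

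By compactness and the implicit function theorem, the number of points of $\Gamma$ over $s$ does not depend on $s$. Over $s=0$ the only point is the $\mu$-center. Hence there is exactly one point over $s=1$.

Because $H_1(X)X\in\mathcal O$ identically, the graph of the derivative of $H_1$ is contained in $\mathcal T(X,Z)$. By Lemma 3.4 the two spaces coincide, which proves regularity. Finally, every commuting $W$-center satisfies (8) for some $v$, and by (9) it determines this $v$. □

Condition (7) is open in $(C_1,C_2)$, by Lemma 2.2. For any $\mathcal A$, it holds if $C_1\succ0$ has widely separated eigenvalues and $C_2=\mu C_1^{-1}$, since then $X_c=C_1$. So for *every* subspace $\mathcal A$ and every $W\succ0$, the count $\nu(W)$ is exact on a nonempty open set of data. Note also that $b/a\to1$ as $W^2\to\mu I$.

One commuting center can be approached by alternating between Chua's centers and spectral decompositions.

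**Algorithm 1 (Commuting center).**
*Input: a weight $W\succ0$ and the $\mu$-center $(X^{(0)},Z^{(0)})=(X_c,Z_c)$.*

**Step 0** *Set $k=0$.*

**Step 1** *Write $X^{(k)}=Q\operatorname{Diag}(x)Q^{\mathrm T}$ with $Q$ orthogonal and $x_1\ge\cdots\ge x_n$. Put $M^{(k)}=Q\operatorname{Diag}(m)Q^{\mathrm T}$.*

**Step 2** *Put $(X^{(k+1)},Z^{(k+1)})=(X(M^{(k)}),Z(M^{(k)}))$.*

**Step 3** *Increase $k$ by one and go to Step 1.*

Step 2 amounts to minimizing the strictly convex function $C_2\bullet X+f_{M^{(k)}}(X)$ over the positive definite primal solutions. We assume that it is carried out exactly.

**Theorem 4.4.** *Consider a semidefinite program satisfying Assumption 1. Let $W\succ0$ and $\beta:=m_n^{-1}\sum_im_i\log(m_i/\mu)$. The iterates of Algorithm 1 are bounded, and all their accumulation points are commuting $W$-centers. For each $\epsilon\in(0,1)$ there is $k\le4\beta/\epsilon^2$ such that the feasible pair $(X^{(k)},Z^{(k+1)})$ satisfies*
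$$(1-\epsilon)M^{(k)}(X^{(k)})^{-1}\preceq Z^{(k+1)}\preceq(1+\epsilon)M^{(k)}(X^{(k)})^{-1}. \tag{10}$$

**Proof:** Let $p(X):=C_2\bullet X-\sum_im_i\log\lambda_i(X)$. By eigenvalue interlacing, $\det(Q_j^{\mathrm T}XQ_j)$ is at most the product of the $\dim V_j$ largest eigenvalues of $X$. Hence $p(X)\le C_2\bullet X+f_M(X)$ for all $M\in\mathcal O$, with equality at $(X,M)=(X^{(k)},M^{(k)})$.

The gradient of $C_2\bullet X+f_{M^{(k)}}(X)$ at $X^{(k+1)}$ is orthogonal to $\mathcal A$, and $f_{M^{(k)}}+m_n\log\det$ is convex. It follows that
$$p(X^{(k)})-p(X^{(k+1)})\ge m_nd_k,$$
where $d_k$ is the sum of the values of $h$ at the eigenvalues of $(X^{(k+1)})^{-1}X^{(k)}$.

Now let $X\succ0$ be primal feasible, and let $y_1\ge\cdots\ge y_n$ be the eigenvalues of $X_c^{-1}X$. Then
$$C_2\bullet(X-X_c)=Z_c\bullet(X-X_c)=\mu\sum_i(y_i-1).$$
Horn's inequality for the singular values of a product [8, Section 3.3] gives $\prod_{i\le l}\lambda_i(X)\le\prod_{i\le l}\lambda_i(X_c)y_i$ for all $l$. Taking logarithms and summing by parts, we find
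$$p(X)-p(X_c)\ge\sum_i\big(\mu(y_i-1)-m_i\log y_i\big)\ge-m_n\beta,$$
since the middle expression is smallest at $y_i=m_i/\mu$. Consequently $\sum_kd_k\le\beta$.

So $d_k\le\epsilon^2/4$ for some $k\le4\beta/\epsilon^2$. As $h(1\pm\epsilon)\ge\epsilon^2/4$, this implies
$$(1-\epsilon)X^{(k+1)}\preceq X^{(k)}\preceq(1+\epsilon)X^{(k+1)}.$$
The map $G_{M^{(k)}}$ reverses the order $\preceq$ and is homogeneous of degree $-1$. It sends $X^{(k+1)}$ to $Z^{(k+1)}$ and, by Lemma 2.1, $X^{(k)}$ to $M^{(k)}(X^{(k)})^{-1}$. This proves (10).

For $k\ge1$, the iterates lie in the compact set $\{(X(M),Z(M))\mid M\in\mathcal O\}$ of positive definite pairs. Since $d_k\to0$, we have $X^{(k)}-X^{(k+1)}\to0$. If $(X^{(k+1)},Z^{(k+1)},M^{(k)})\to(X,Z,M)$ along a subsequence, then $X$ commutes with $M$, and $Z=G_M(X)=MX^{-1}$. □

## 5. Discussion

Theorem 4.1 of Sturm and Zhang [18] provides, for $W\succ0$, an invertible $L$ with $(LWL^{\mathrm T},L^{-\mathrm T}WL^{-1})\in\mathcal F$. There is no loss in taking $W=\operatorname{Diag}(m)^{1/2}$. A pair (1) then yields
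$$L=Q\operatorname{Diag}(x_1/z_1,\ldots,x_n/z_n)^{1/4}.$$
Our Theorem 4.2 thus contains their result, and it shows that an orthogonal change of basis followed by the diagonal scaling of linear programming always suffices.

The different notions of weighted center agree at a commuting pair. If $XZ=M\succ0$ is symmetric, then
$$\tfrac12(XZ+ZX)=X^{1/2}ZX^{1/2}=M\quad\text{and}\quad Z=G_M(X).$$
The pair is therefore a center in the senses of Sturm and Zhang, of Monteiro and Pang, and of Chua at the same time. Example 5.2 of [18] illustrates that the first two notions assign different eigenvalues to a general pair. By Theorem 4.2, every orbit of positive definite weights nevertheless contains at least $\ell(W)+1$ weights for which all three have a center in common. Commutativity is not scale invariant, but Theorem 4.1 is an invariant form of the existence result: the equation $XZ=X'Z'$ is preserved when both programs are transformed by the same $L$.

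Existence results for weighted centers usually need only monotonicity, as in [15, 16] and Lemma 2.2. Lemma 3.1 used the primal-dual structure, and our last theorem shows that monotonicity alone is not enough. Commuting $W$-centers of a monotone problem are defined as in Section 2.2.

**Theorem 5.1.** *Let $W\succeq0$. Every monotone problem of order $n$ that satisfies Assumption 1 has a commuting $W$-center if and only if at most one of $n_1,\ldots,n_r$ is odd.*

**Proof:** Let $J\in\mathcal S^\perp$ be block diagonal with the blocks
$$\begin{bmatrix}0&k\\-k&0\end{bmatrix},\qquad k=1,\ldots,\lfloor n/2\rfloor,$$
followed by a single zero if $n$ is odd. A symmetric matrix that commutes with $J$ also commutes with $J^2$, so it has the same block structure. A symmetric matrix with this structure commutes with $J$ exactly when each block is a multiple of the identity. Hence only finitely many elements of $\mathcal O$ commute with $J$, and there is at least one if and only if at most one $n_j$ is odd.

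Suppose first that at least two of the $n_j$ are odd, and consider
$$\mathcal M:=\{(X,I+[J,X])\mid X\in\mathcal S\}.$$
This is a monotone problem, since $D_X\bullet[J,D_X]=0$, and it contains $(I,I)$. If a pair $(X,Z)\in\mathcal M$ commutes, then $X$ commutes with the symmetric matrix $D:=[J,X]$, and
$$\|D\|_F^2=\operatorname{tr}(J[X,D])=0.$$
So $Z=I$, and $XZ=X$ commutes with $J$. Therefore $XZ\notin\mathcal O$.

Now suppose that at most one $n_j$ is odd. We first take $W\succ0$. If $r=1$, the $\mu$-center will do, so let $r\ge2$. The vector field $M\mapsto[J,M]$ on $\mathcal O$ has a finite nonempty set of zeros, and its flow consists of isometries. In normal coordinates at a zero, it is therefore given by a skew symmetric matrix, which is nonsingular because the zero is isolated. Such a matrix has positive determinant, so every zero has index $+1$.

By the Poincaré–Hopf theorem, $\mathcal O$ has positive Euler characteristic, and every continuous vector field on $\mathcal O$ has a zero. For a given monotone problem, apply this to the field $M\mapsto[R(M)-R(M)^{\mathrm T},M]$, which is well defined by Lemma 2.2. Its length is $\sqrt2\,\|R(M)\|_F$, so $R$ has a zero, and a commuting $W$-center exists.

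For singular $W$, apply this conclusion to $(W^2+\epsilon I)^{1/2}$ and let $\epsilon\downarrow0$. The resulting centers are bounded by (2), and each accumulation point is a commuting $W$-center. □

Two questions are left open. We do not know whether a semidefinite program satisfying Assumption 1 can have fewer than $\nu(W)$ commuting centers when some of them are not regular. For $n=3$ and distinct weights, Theorem 4.2 guarantees four in general and six in the regular case. Furthermore, the iteration bound of Theorem 4.4 is independent of $\mathcal A$, $C_1$ and $C_2$, but it is quadratic in $1/\epsilon$. We do not know whether some method achieves (10) in a number of steps that is polynomial in $n$ and $\log(1/\epsilon)$.
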